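# Below the Effective Dimension: Fast Langevin Mixing for Every Lipschitz Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that annealed Langevin dynamics samples the posterior of an inverse problem in polynomial time, in total variation, for *every* Lipschitz generator, provided that the measurements are scarce or noisy. The weights need not be random, and no smoothness, expansion or injectivity is assumed. Let $D$ be the total variance of the generator divided by its squared Lipschitz constant, and let $N$ be the problem size. The guarantee holds for up to $DN^{-\epsilon}$ Gaussian measurements, at any inverse-polynomial noise level. It also holds for an arbitrary forward map once the noise exceeds its Lipschitz constant by a factor of order $\sqrt{\log N}$. If one-way functions exist, both thresholds are optimal up to a factor $N^{\epsilon}$. As a consequence, score-guided sampling in an intermediate layer converges with a learned, non-uniform prior.

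## 1. Introduction

We study inverse problems in which the unknown signal comes from a generative model (Bora et al., 2017). For such problems, a sample from the posterior is a nearly optimal reconstruction (Jalal et al., 2021). The difficulty is to produce the sample, since the negative log-posterior is non-convex and, for ReLU networks, non-smooth.

Daras, Dagan, Dimakis and Daskalakis (2022) proved a Wasserstein guarantee for Langevin dynamics in the model of Hand and Voroninski (2018). There the generator is an expansive ReLU network with random-like weights, the prior is flat, and there are enough measurements to identify the latent vector. Their practical method, SGILO, uses a trained generator and a learned prior on an intermediate layer. Its reported gains are largest when measurements are few or very noisy. They leave convergence under more realistic assumptions open.

Some restriction is needed, because posterior sampling is cryptographically hard in general (Gupta et al., 2024). The generic algorithm, rejection sampling, takes time exponential in the number of measurements.

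*We show that in the scarce and noisy regimes, the only properties of the generator that are needed are its Lipschitz constant and its total variance.* In these regimes the posterior can be almost singular with respect to the prior. Nevertheless, up to a negligible error, its Poincaré constant is at most twice that of the Gaussian prior.

**Our Contributions:**

1. For any Lipschitz generator, we prove polynomial-time posterior sampling from Gaussian measurements, up to nearly the effective dimension $D$.
2. For any $L$-Lipschitz forward map, including inpainting and nonlinear measurements, we prove the same at noise level $\sigma\gtrsim L\sqrt{\log N}$.
3. We deduce convergence of annealed SGILO dynamics with a score that is accurate in $L^2$.
4. We show that both thresholds are essentially optimal among polynomial-time algorithms.

| Result | Prior or generator | Measurements | Time |
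|---|---|---|---|
| Daras et al. (2022) | random-like expansive ReLU | at least the latent dimension | polynomial |
| Xun et al. (2025) | strongly log-concave | linear | polynomial |
| Rejection sampling | arbitrary | $m$ arbitrary | exponential in $m$ |
| **This work** | any Lipschitz | Gaussian, $m\le DN^{-\epsilon}$ | polynomial |
| **This work** | any Lipschitz | arbitrary, $\sigma\gtrsim L\sqrt{\log N}$ | polynomial |

## 2. Annealed Langevin Sampling in the Latent Space

**Setting.** Let $Z\sim\gamma:=\mathcal N(0,I_k)$, let $G:\mathbb R^k\to\mathbb R^n$ be a generator, and let $\mathcal A:\mathbb R^n\to\mathbb R^m$ be a known operator. Put $F=\mathcal A\circ G$. We observe $y=F(Z)+\sigma\xi$, where $\xi\sim\mathcal N(0,I_m)$. The posterior is
$$\mu_y(dz)\propto \exp\big(-|F(z)-y|^2/2\sigma^2\big)\,\gamma(dz).$$

**Effective dimension.** If $G$ is $L$-Lipschitz, define
$$D=\operatorname{tr}\operatorname{Cov}(G(Z))/L^2\in[0,k].$$
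A bi-Lipschitz generator with bounded distortion has $D=\Theta(k)$. So does the $2^k$-to-one map $z\mapsto(|z_1|,\dots,|z_k|)$.

**The algorithm.** We anneal by adding noise to the observation, as in Xun et al. (2025). Draw a Brownian bridge $(Y_t)_{0\le t\le\sigma^{-2}}$ from $0$ to $y/\sigma^2$, and start from $z\sim\gamma$. For $i=1,\dots,M$, set
$$t_i=\frac{i}{M\sigma^2},\qquad V_i(z)=\frac{|z|^2}{2}+\frac{t_i}{2}\Big|F(z)-\frac{Y_{t_i}}{t_i}\Big|^2 .$$
Stage $i$ runs the lazy Metropolis chain for $e^{-V_i}$ with the Langevin proposal
$$z'=z-h\nabla V_i(z)+\sqrt{2h}\,u,\qquad u\sim\mathcal N(0,I_k).$$
Where the gradient does not exist, it is set to zero. Outputs are first clipped to a large ball, as specified in Appendix B.9.

**Measuring bottlenecks.** For a probability measure $\mu$, define the *defect*
$$\operatorname{Def}_C(\mu)=\sup_f\Big\{\operatorname{Var}_\mu f-C\int|\nabla f|^2d\mu\Big\},$$
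where $f$ ranges over locally Lipschitz functions with values in $[0,1]$. A bound on the defect is a weak Poincaré inequality (Röckner and Wang, 2001). It allows traps, provided that their total mass is small.

## 3. Theoretical Results

**Theorem 3.1 (Informal).** *Let $N$ bound the dimensions and $L/\sigma$. Assume one of the following.*

1. *$G$ is $L$-Lipschitz, $\mathcal A$ is a standard Gaussian matrix, and $m\le DN^{-\epsilon}$.*
2. *$F$ is $L$-Lipschitz and $\sigma\gtrsim L\sqrt{\log N}$.*

*Then $\mathbb E\operatorname{Def}_2(\mu_y)$ is smaller than any prescribed inverse polynomial in $N$. After polynomially many steps, so is the expected total variation distance between the output of the algorithm and $\mu_y$.*

Appendix A gives the formal statements, the application to intermediate layers and the lower bounds.

**Sketch of the proof.** We give the observer increasingly precise Gaussian hints about $Z$. After a sufficiently precise hint, the likelihood is nearly flat at the remaining scale, and the Poincaré inequality is immediate. We then remove the hints one at a time. At each scale we maintain two statements: the defect is small, and the rescaled posterior covariance is at most $1+\eta$.

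The covariance bound at one scale says that the law of the last hint is strongly log-concave on most of its mass. This law could still consist of several clusters. However, we show that each of its sparse cuts is close to an *extremely* sparse cut.

We then reveal the data in small increments. Posterior masses are martingales, so the expected mass behind extremely sparse cuts barely grows. It is tiny under the Gaussian prior, and hence stays tiny. This bounds the defect at the coarser scale.

Finally, the defect bound controls quadratic forms, and these control how each measurement changes the covariance. A matrix martingale inequality restores the covariance bound and closes the induction. For nearly noiseless measurements, this step uses a conditional central limit theorem in operator norm.

## 4. Related Work

Hand and Voroninski (2018) and Daras et al. (2022) analyze the loss landscape of random networks. Nguyen et al. (2021) analyze Langevin dynamics under smoothness and near-isometry assumptions. These works concern measurements that identify the signal.

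For diffusion priors, Gupta et al. (2024) derive hardness from one-way functions, and our lower bounds adapt their idea. Bruna and Han (2024) transport the posterior to an easier measure. Xun et al. (2025) treat log-concave priors, and locally log-concave priors given a hint. The classical theory of Lipschitz perturbations (Aida and Shigekawa, 1994) gives a bounded Poincaré constant when the log-likelihood is $O(1)$-Lipschitz. Even for $F(z)=z$, its gradient has typical size at least $\sqrt k/\sigma$.

El Alaoui et al. (2023) and Huang et al. (2024) derive weak Poincaré inequalities from covariance bounds along stochastic localization, and use them to chain warm starts. Davies et al. (2026) and Du et al. (2026) develop this approach for the Sherrington–Kirkpatrick model. These works are the closest in method. They rely on estimates specific to each model, whereas our covariance bounds come from the induction itself.

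Several ingredients have earlier sources. The two-scale variance decomposition follows Bauerschmidt and Bodineau (2019) and Chen and Eldan (2022). Controlling the covariance process through a Poincaré inequality comes from work on log-concave measures (Eldan, 2013; Chen, 2021). Maximal sparse cuts are used in expander decompositions (Spielman and Teng, 2011). Lemma B.7 is in the spirit of Hall and Li (1993).

## 5. Conclusions

With scarce or noisy measurements, Lipschitz continuity can replace the random-weights assumption in the theory of Langevin posterior sampling. The guarantees are averages over data drawn from the model, and the polynomial running time is not optimized. They do not cover the regime in which the data identify the latent vector, where Theorem A.5 shows that further assumptions are necessary. It remains open whether the factor $N^{\epsilon}$ can be replaced by a constant.

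## Appendix A. Formal statement

Expectations are over $Z$, the noise and, when it is random, the measurement matrix.

**Theorem A.1 (Few measurements).** *For all $\epsilon,b>0$ there is a constant $K_{\epsilon,b}$ with the following property. Let $G$ be $L$-Lipschitz, let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $F=AG$. If*
$$N\ge k+n+m+L/\sigma\qquad\text{and}\qquad m\le N^{-\epsilon}\big(D+\sigma^2/L^2\big),$$
*then $\mathbb E\operatorname{Def}_2(\mu_y)\le K_{\epsilon,b}N^{-b}$.*

**Theorem A.2 (Strong noise).** *There is a universal constant $K$ such that, for every $L$-Lipschitz $F:\mathbb R^k\to\mathbb R^m$ and every $\delta\in(0,1/2)$,*
$$\sigma\ge KL\sqrt{\log\big((k+m)/\delta\big)}\quad\Longrightarrow\quad\mathbb E\operatorname{Def}_2(\mu_y)\le\delta .$$

**Theorem A.3 (Sampling).** *Fix $b>0$. Assume either the hypotheses of Theorem A.1, or that $F$ is $L$-Lipschitz, $N=k+m$ and $\sigma\ge K_bL\sqrt{\log N}$. For suitable $M$ and $h$, the algorithm of Section 2 takes $O(N^{K})$ steps, with $K$ universal, and its output law $\hat\mu_y$ satisfies*
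$$\mathbb E\,\mathrm{TV}(\hat\mu_y,\mu_y)=O(N^{-b}).$$
*The implied constants depend only on $b$ and $\epsilon$.*

For SGILO, let the intermediate layer be $w=G_1(Z)+\sigma_0Z'$, where $Z'$ is an independent standard Gaussian and $\sigma_0>0$. Let $p$ be the density of $w$, and let $y=\mathcal A(G_2(w))+\sigma\xi$. Assume that $G_1,G_2,\mathcal A$ are Lipschitz, and put $L_1^2=\operatorname{Lip}(G_1)^2+\sigma_0^2$.

**Corollary A.4 (Learned intermediate prior).** *Suppose that the generator $(z,z')\mapsto G_2(G_1(z)+\sigma_0z')$ satisfies the hypotheses of Theorem A.3. Let $\hat s$ be Lipschitz, with $\mathbb E_p|\hat s-\nabla\log p|^2\le\epsilon_{\rm score}^2$. Start from $w\sim p$, and at stage $i$ run*
$$dw=\big(\hat s(w)+\nabla_w\log p(Y_{t_i}\mid w)\big)\,dt+\sqrt2\,dB$$
*for time $T=O(L_1^2\log N)$, with the same schedule and clipping as in Theorem A.3. The expected total variation distance to the posterior of $w$ is at most $O(N^{-b})+M\sqrt T\,\epsilon_{\rm score}$.*

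**Theorem A.5 (Sharpness).** *If one-way functions exist, no polynomial-time algorithm achieves expected total variation error $1/2$ on either of the following classes of efficiently computable instances.*

1. *$1$-Lipschitz generators with $m\le4D$ Gaussian measurements and $\sigma\ge k^{-3}$.*
2. *$1$-Lipschitz forward maps with $m\le k$ and $\sigma\ge k^{-\epsilon}$, for any fixed $\epsilon\in(0,1)$.*

*Unconditionally, there are $c>0$ and $1$-Lipschitz maps $F:\mathbb R^k\to\mathbb R^k$ such that, at $\sigma=c\sqrt{\log k}$, we have $\operatorname{Def}_2(\mu_y)\ge1/5$ with probability tending to one.*

## Appendix B. Proof

### B.1 Overview

Section B.2 collects facts about the defect. Sections B.3 and B.4 show how to remove one hint. Section B.5 proves Theorem A.2, and Sections B.6–B.8 prove Theorem A.1. Sections B.9 and B.10 treat the algorithms and the lower bounds.

**Notation.** We write $K,c$ for positive universal constants that may change between lines. Subscripts indicate dependence on parameters. We write $\|\cdot\|$ for the operator norm, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|_q$ for $L^q$ norms. By rescaling and translating the data, we assume that $L=1$ and that the Lipschitz map vanishes at $0$.

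A quantity is *negligible* if it is $O(N^{-b})$ for every $b$, uniformly over the instances and stages considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. When these terms are used, $N$ is assumed large, and constants may depend on $\epsilon$.

### B.2 Preliminaries on the defect

**Lemma B.1.** *Let $\mu\propto e^{\psi}\gamma$, where $\psi$ is $\eta/2$-Lipschitz and $\eta\le1$. Then $\operatorname{Def}_{1+\eta}(\mu)=0$ and $\|\operatorname{Cov}\mu\|\le1+\eta$.*

*Proof.* Choose $a$ so that $g=(f-a)e^{\psi/2}$ has Gaussian mean zero. The Gaussian Poincaré inequality gives
$$\|g\|_{L^2(\gamma)}\le\|e^{\psi/2}\nabla f\|_{L^2(\gamma)}+\tfrac\eta4\|g\|_{L^2(\gamma)}.$$
So $\mu$ has Poincaré constant at most $(1-\eta/4)^{-2}\le1+\eta$. ∎

**Lemma B.2 (Clipping).** *Replace the $1$-Lipschitz map ($G$ or $F$) by its projection onto the ball of radius $\varrho+1$. Let $\mu$ and $\tilde\mu$ be the posteriors in the original and clipped models, and let $p=\mathbb P(|Z|>\varrho)$. Then*
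$$\mathbb E\operatorname{Def}_2(\mu)\le2\,\mathbb E\operatorname{Def}_{3/2}(\tilde\mu)+15p .$$

*Proof.* Use the same randomness in both models. The observations agree except with probability $p$. When they agree, $\mu=a\tilde\mu$ on the ball of radius $\varrho+1$, for some $a>0$.

Let $t=\mu(|z|>\varrho)+\tilde\mu(|z|>\varrho)$, so that $\mathbb Et=2p$. If $t\le1/2$, then $a\le2$. Let $\chi$ be a $1$-Lipschitz cutoff equal to $1$ for $|z|\le\varrho$ and to $0$ for $|z|\ge\varrho+1$. Since $|\nabla(\chi f)|^2\le\frac43|\nabla f|^2+4|\nabla\chi|^2$,
$$\operatorname{Var}_\mu f\le a\operatorname{Var}_{\tilde\mu}(\chi f)+t\le2\int|\nabla f|^2d\mu+2\operatorname{Def}_{3/2}(\tilde\mu)+7t .$$
The resulting bound is trivial if $t>1/2$. Take expectations. ∎

**Lemma B.3 (Moments).** *Let $q\ge2$ and $\Gamma=1+\||z|\|_{L^{4q}(\mu)}<\infty$, and assume $\operatorname{Def}_2(\mu)\,\Gamma^{4q}\le1$. Let $H$ be $1$-Lipschitz, and write $\bar z$ and $X$ for $z$ and $H(z)$ minus their means. Then:*

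1. *Every $1$-Lipschitz $f$ satisfies $\|f-\int f\,d\mu\|_q\le K_q$.*
2. *Every matrix $\Xi$ satisfies $\|\bar z^\top\Xi X-\int\bar z^\top\Xi X\,d\mu\|_q\le K_q|\Xi|_F$.*

*Proof.* Put $\Delta=\operatorname{Def}_2(\mu)$ and $g=(f-\operatorname{med}f)_+^{q/2}$. Since $g$ vanishes on half of the mass, for every $t>0$,
$$\int g^2\le2\operatorname{Var}(g\wedge t)+t^{-2}\int g^4\le4\int|\nabla g|^2+2t^2\Delta+t^{-2}\int g^4 .$$
Optimize over $t$, apply Hölder's inequality to $\int|\nabla g|^2$, and repeat with $-f$. This yields
$$\Big\|f-\int f\,d\mu\Big\|_q\le K_q\big(\|\nabla f\|_q+\Delta^{1/(2q)}\|f\|_{2q}\big).\tag{1}$$
Applying (1) to $f-f(0)$ proves item 1. In particular, $\bar z$ and $X$ have bounded covariance.

Now let $|\Xi|_F=1$. The functions $|\Xi X|$ and $|\Xi^\top\bar z|$ are $1$-Lipschitz with bounded second moments, so their $L^q$ norms are at most $K_q$. Their sum bounds the gradient of $\bar z^\top\Xi X$. Also $\|\bar z^\top\Xi X\|_{2q}\le4\Gamma^2$. Item 2 follows from (1). ∎

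### B.3 Curvature on most of the space

Let $\nu=e^{-W}du$ be a probability measure with $W$ smooth and $\nabla W\in L^2(\nu)$. Let $\mathcal L=\triangle-\nabla W\cdot\nabla$ and $P_t=e^{t\mathcal L}$. For $\kappa\in(0,1]$, define the curvature deficit
$$\psi=\big(\kappa-\lambda_{\min}(\nabla^2W)\big)_+ .$$
We call $\nu$ *$(\kappa,\beta)$-curved* if $\|\psi\|_{L^2(\nu)}\le\beta$.

**Lemma B.4.** *If $\nu$ is $(\kappa,\beta)$-curved and $0\le f\le1$, then*
$$\|\nabla P_tf\|_2\le e^{-\kappa t}\|\nabla f\|_2+2\beta/\sqrt\kappa .$$

*Proof.* Let $g\in C_c^\infty$ with $|g|\le1$, and measure Hessians in Frobenius norm. Integration by parts gives
$$\int|\nabla g|^4d\nu=-\int g\big(|\nabla g|^2\mathcal Lg+2\nabla^2g(\nabla g,\nabla g)\big)d\nu .$$
Hence $\|\nabla g\|_4^2\le\|\mathcal Lg\|_2+2\|\nabla^2g\|_2$. By the integrated Bochner formula,
$$\|\mathcal Lg\|_2^2\ge\|\nabla^2g\|_2^2+\kappa\|\nabla g\|_2^2-\beta\|\nabla g\|_4^2\ge\kappa\|\nabla g\|_2^2-\beta\|\mathcal Lg\|_2-\beta^2 .$$
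Therefore $\sqrt\kappa\,\|\nabla g\|_2\le\|\mathcal Lg\|_2+\beta$.

This inequality extends to $g=P_tf$ for $t>0$. Indeed, for standard cutoffs $\chi_r$, we have $\mathcal L(\chi_rg)\to\mathcal Lg$ in $L^2$, because $g$ is bounded and $\nabla g,\nabla W\in L^2$.

So $e(t)=\|\nabla P_tf\|_2$ satisfies
$$(e^2)'=-2\|\mathcal LP_tf\|_2^2\le-2\kappa e^2+4\beta\sqrt\kappa\,e .$$
Thus $e'\le-\kappa e+2\beta\sqrt\kappa$ wherever $e>0$, and the claim follows. ∎

Define the *cost* of a set $S$ by
$$\phi_\nu(S)=\inf_{0\le f\le1}\big\{\|f-1_S\|_2^2+\|\nabla f\|_2^2\big\}\le\tfrac14 .$$
It is invariant under complements. It is subadditive under unions, as one sees by taking the maximum of two test functions. If $\nu\le2\nu'$, then $\phi_\nu\le2\phi_{\nu'}$.

For $\beta\in(0,1)$, set
$$t_0=\kappa^{-1}\log(1/\beta),\qquad\tau=18\beta/\sqrt\kappa,\qquad\rho=27(1+t_0)\tau .$$
The mass behind extremely sparse cuts is
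$$\operatorname{cut}(\nu)=\sup\big\{\nu(S)\wedge\nu(S^c):\ \phi_\nu(S)\le\tau\big\}.$$

**Lemma B.5.** *Let $\nu$ be $(\kappa,\beta)$-curved, and assume $\rho\le1/8$.*

1. *Every $S$ satisfies $\nu(S)\wedge\nu(S^c)\le\operatorname{cut}(\nu)+9(1+t_0)\phi_\nu(S)$.*
2. *$\operatorname{Def}_{1/\kappa}(\nu)\le\operatorname{cut}(\nu)+2\rho$.*
3. *If $\operatorname{cut}(\nu)\le1/8$, there is a set $S_*$ with $\nu(S_*)\le\operatorname{cut}(\nu)$ such that every probability measure $\nu'$ with $\nu/2\le\nu'\le2\nu$ satisfies $\operatorname{cut}(\nu')\le\nu'(S_*)+4\rho$.*

*Proof.* Let $0\le f\le1$ with $\|\nabla f\|_2\le1$, and put $g=P_{t_0}f$. By Lemma B.4, $\|\nabla g\|_2\le w:=\tau/6$. Test the set $\{g>s\}$ with the function $\min(1,(g-s)_+/w)$ and integrate over $s$. This gives
$$\int_0^1\phi_\nu(\{g>s\})\,ds\le w+\|\nabla g\|_2^2/w\le\tau/3 .\tag{2}$$

*Item 1.* By the spectral theorem, $\|g-f\|_2^2\le t_0\|\nabla f\|_2^2$. Hence
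$$\|g-1_S\|_2^2\le(1+t_0)\big(\|f-1_S\|_2^2+\|\nabla f\|_2^2\big).$$
By (2), some $s\in[1/3,2/3]$ has $\phi_\nu(\{g>s\})\le\tau$. This level set differs from $S$ by a set of mass at most $9\|g-1_S\|_2^2$. Let $f$ approach the infimum defining $\phi_\nu(S)$.

*Item 2.* Test functions with $\|\nabla f\|_2>1$ contribute nothing to the defect. For the others, Jensen's inequality, item 1 and (2) give
$$\operatorname{Var}g\le\int_0^1\operatorname{Var}(1_{g>s})\,ds\le\operatorname{cut}(\nu)+\rho .$$
By Lemma B.4,
$$\operatorname{Var}f-\operatorname{Var}g=2\int_0^{t_0}\|\nabla P_tf\|_2^2\,dt\le\frac{\|\nabla f\|_2^2}{\kappa}+\frac{8\beta}{\kappa^{3/2}}+\frac{8\beta^2t_0}{\kappa}.$$
The assumption $\rho\le1/8$ forces $\beta\le\sqrt\kappa/e$. So the last two terms sum to at most $\rho$.

*Item 3.* Choose $S_*$ with $\phi_\nu(S_*)\le\tau$ and $\operatorname{cut}(\nu)-\rho\le\nu(S_*)\le\operatorname{cut}(\nu)$. Let $S$ satisfy $\phi_{\nu'}(S)\le\tau$, so that $\phi_\nu(S)\le2\tau$. Passing to the complement if needed, assume $\nu(S)\le1/2$. By item 1, $\nu(S)\le1/4$.

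The set $S\cup S_*$ therefore has mass at most $1/2$ and cost at most $3\tau$. By item 1 again, $\nu(S\cup S_*)\le\operatorname{cut}(\nu)+\rho$. So $\nu(S\setminus S_*)\le2\rho$, and $\nu'(S)\le\nu'(S_*)+4\rho$. ∎

### B.4 Removing one hint

Fix $R\ge2$. Let $g_1,g_2,\ldots\sim\gamma$ be independent of each other and of everything else. Set $Z_0=Z$ and
$$U_{j+1}=\sqrt{R-1}\,Z_j+g_{j+1},\qquad Z_{j+1}=\sqrt R\,\Big(Z_j-\frac{\sqrt{R-1}}{R}U_{j+1}\Big).$$
Then $Z_j\sim\gamma$ is independent of the hints $U_1,\dots,U_j$. Moreover $Z=\hat z_j+r_jZ_j$, where $r_j=R^{-j/2}$ and $\hat z_j$ is a function of these hints. For a $1$-Lipschitz map $H$, the rescaled map
$$H_j(z)=\big(H(\hat z_j+r_jz)-H(\hat z_j)\big)/r_j$$
is again $1$-Lipschitz.

Suppose that the data are revealed in stages $i=0,\dots,M$, with nothing revealed at stage $0$. Let $\mu_i^j$ be the law of $Z_j$ given $U_1,\dots,U_j$ and the data up to stage $i$. It is $\gamma$ reweighted by the likelihood evaluated at $\hat z_j+r_jz$.

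**Proposition B.6.** *Let $R\eta\le1/2$ and $\delta\in(0,1)$. Assume:*

- *(a) With probability at least $1-\delta$, we have $\frac12\mu_i^j\le\mu_{i+1}^j\le2\mu_i^j$ for all $i<M$.*
- *(b) For every $i$, $\ \mathbb E\operatorname{Def}_C(\mu_i^{j+1})\le\delta$ and $\mathbb P(\|\operatorname{Cov}\mu_i^{j+1}\|>1+\eta)\le\delta$.*

*Then, for every $i$,*
$$\mathbb E\operatorname{Def}_{C(1+2R\eta)}(\mu_i^j)\le KMk^2R^2\delta^{1/7}.$$

*Proof.* Let $\mathcal F_i$ be the $\sigma$-field that defines $\mu_i^j$, and let $\nu_i$ be the law of $U_{j+1}$ given $\mathcal F_i$. These measures form a martingale with $\nu_0=\mathcal N(0,RI)$, and they inherit the comparison in (a).

Let $\mu_{i,u}$ be the law of $Z_j$ given $\mathcal F_i$ and $U_{j+1}=u$. It is a translate of $\mu_i^{j+1}$ scaled by $R^{-1/2}$. Put
$$\kappa=\frac{1-(R-1)\eta}{R}\ge\frac1{2R},\qquad\beta=\delta^{1/6}.$$
Then $\rho\le KR^{3/2}\delta^{1/7}$, so we may assume $\rho\le1/8$.

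*Step 1: the measures are curved.* Each $\nu_i=e^{-W}du$ is a Gaussian convolution. So $W$ is smooth, $\int|\nabla W|^2d\nu_i\le k$, and
$$\nabla^2W(u)=I-(R-1)\operatorname{Cov}\mu_{i,u}.$$
The deficit $\psi$ vanishes when $\|\operatorname{Cov}\mu_{i,u}\|\le(1+\eta)/R$, and it is always at most $R\|\operatorname{Cov}\mu_{i,u}\|$. By (b), Cauchy–Schwarz and $\mathbb E|Z|^8\le105k^4$, we get $\mathbb E\|\psi\|_{L^2(\nu_i)}^2\le11R^2k^2\sqrt\delta$. Thus $\nu_i$ is $(\kappa,\beta)$-curved except with probability $p_0=11R^2k^2\delta^{1/6}$.

*Step 2: sparse cuts do not gain mass.* Let $d_i=\operatorname{cut}(\nu_i)\wedge\frac18$. The Gaussian Poincaré inequality gives $\operatorname{Var}_{\nu_0}1_S\le(1+R)\phi_{\nu_0}(S)$. Hence $d_0\le2(1+R)\tau$.

Condition on $\mathcal F_i$. If $d_i=1/8$, then $d_{i+1}\le d_i$. If $d_i<1/8$ and $\nu_i$ is curved, take $S_*$ from Lemma B.5. On the event in (a), we have $d_{i+1}\le\nu_{i+1}(S_*)+4\rho$. By the martingale property, $\nu_{i+1}(S_*)$ has conditional mean $\nu_i(S_*)\le d_i$. Therefore
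$$\mathbb Ed_{i+1}\le\mathbb Ed_i+4\rho+p_0+\delta .$$
Since $\operatorname{cut}(\nu_i)\le4d_i$, item 2 of Lemma B.5 now gives
$$\mathbb E\operatorname{Def}_{1/\kappa}(\nu_i)\le KMk^2R^2\delta^{1/7}.\tag{3}$$

*Step 3: combining the two scales.* For $0\le f\le1$, put $\bar f(u)=\int f\,d\mu_{i,u}$. Then $\nabla\bar f=\sqrt{R-1}\operatorname{Cov}_{\mu_{i,u}}(f,z)$, so
$$|\nabla\bar f|^2\le(R-1)\|\operatorname{Cov}\mu_{i,u}\|\operatorname{Var}_{\mu_{i,u}}f\le(1-\kappa+\psi)\operatorname{Var}_{\mu_{i,u}}f .$$
If $\nu_i$ is curved, the law of total variance gives
$$\operatorname{Var}_{\mu_i^j}f\le\frac1\kappa\int\operatorname{Var}_{\mu_{i,u}}f\,d\nu_i+\frac\beta\kappa+\operatorname{Def}_{1/\kappa}(\nu_i).$$
By scaling,
$$\operatorname{Var}_{\mu_{i,u}}f\le\frac CR\int|\nabla f|^2d\mu_{i,u}+\operatorname{Def}_C(\mu_i^{j+1}).$$
Also $1/(\kappa R)\le1+2R\eta$. Take the supremum over $f$ and then the expectation, using (b) and (3). The event that $\nu_i$ is not curved contributes at most $p_0$. ∎

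### B.5 Strong noise: proof of Theorem A.2

Put $\ell=\log((k+m)/\delta)$ and $\alpha=\sigma^{-2}\le1$. By Lemma B.2 with $\varrho=10e^\ell$, we may assume $|F|\le\varrho+1$, and it suffices to prove $\mathbb E\operatorname{Def}_{3/2}(\mu_y)\le\delta/4$.

Reveal the data as $Y_t=tF(Z)+B_t$ for $0\le t\le\alpha$, where $B$ is a Brownian motion and $y=Y_\alpha/\alpha$. Write $\mu_t^j$ for the corresponding posteriors. With $K_*$ a large universal constant, set
$$R=256,\qquad\eta_j=\frac{2^{-j}}{10R},\qquad\delta_j=\exp(-16^jK_*\ell).$$
Let $J$ be the least integer with $2^J\ge20R(2\varrho+2+\sqrt m+\sqrt{2K_*\ell})$. Put $C_J=1+\eta_J$ and $C_j=C_{j+1}(1+2R\eta_{j+1})$, so that every $C_j\le3/2$.

We prove by downward induction on $j$ that, for all $t\le\alpha$,
$$\mathbb E\operatorname{Def}_{C_j}(\mu_t^j)\le\delta_j,\qquad\mathbb P\big(\|\operatorname{Cov}\mu_t^j\|>1+\eta_j\big)\le\delta_j .\tag{4}$$
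The case $j=0$ proves the theorem.

*The finest scale.* The log-likelihood is $\langle Y_t,F\rangle-t|F|^2/2$. With probability $1-\delta_J$, its Lipschitz constant is at most
$$\Lambda=2\varrho+2+\sqrt m+4^J\sqrt{2K_*\ell}.$$
The choice of $J$ ensures $r_J\Lambda\le\eta_J/2$. Lemma B.1 gives (4) for $j=J$.

*The defect.* Divide $[0,t]$ into $M$ equal steps. A step with Brownian increment $\Delta B$ changes the log-likelihood by at most $(\varrho+1)|\Delta B|+2(\varrho+1)^2/M$, uniformly in $z$. Since $\log(1/\delta_J)\le(K_*e^\ell)^K$, condition (a) holds with failure probability $\delta_J$ for some $M\le(K_*e^\ell)^K$. Given (4) at $j+1$, Proposition B.6 yields
$$\mathbb E\operatorname{Def}_{C_j}(\mu_t^j)\le\delta':=KMk^2\delta_j^{16/7}\qquad\text{for all }t\le\alpha .$$

*The covariance.* Let $\bar z$ and $X$ be $z$ and $F_j(z)$ centered under $\mu_t^j$. The standard filtering equation is $d\mu_t^j=r_j\langle X,d\tilde B_t\rangle\mu_t^j$, where $\tilde B$ is the innovation Brownian motion. By Itô's formula,
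$$d\operatorname{Cov}\mu_t^j=r_j\sum_lT_l\,d\tilde B_{t,l}-r_j^2\,\mathsf C\mathsf C^\top dt,$$
where $T_l=\int\bar z\bar z^\top X_l\,d\mu_t^j$ and $\mathsf C=\int\bar zX^\top d\mu_t^j$. Thus $\operatorname{Cov}\mu_t^j\preceq I+\mathcal M_t$, where $\mathcal M$ is the martingale term.

For a unit vector $u$,
$$\sum_l|T_lu|^2=\sup_{|\Xi|_F=1}\Big(\int\langle u,\bar z\rangle\,\bar z^\top\Xi X\,d\mu_t^j\Big)^2 .$$
Let $\Delta=\operatorname{Def}_2(\mu_t^j)$ and $\Gamma=1+\||z|\|_8$. If $\Delta\Gamma^8\le1$, Lemma B.3 with $q=2$ bounds this expression by $K$. In all cases it is at most $64\Gamma^6$. Hence
$$Q_t:=\Big\|\sum_lT_l^2\Big\|\le K+64\,\Gamma^{10}\sqrt\Delta .$$
The last term has expectation at most $Kk^5\sqrt{\delta'}$. By Markov's inequality, $\int_0^\alpha Q_t\,dt\le K\alpha$ except with probability $Kk^5\sqrt{\delta'}$.

For symmetric matrices, the second derivative of $\operatorname{tr}e^{\mathcal M}$ in a direction $T$ is at most $\operatorname{tr}(e^{\mathcal M}T^2)$. So for every $\theta>0$,
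$$\operatorname{tr}(e^{\theta\mathcal M_t})\exp\Big(-\frac{\theta^2r_j^2}{2}\int_0^tQ_s\,ds\Big)$$
is a nonnegative supermartingale started at $k$. Optimizing over $\theta$ gives
$$\mathbb P\big(\|\operatorname{Cov}\mu_t^j\|>1+\eta_j\big)\le k\exp\big(-c\eta_j^2R^j/\alpha\big)+Kk^5\sqrt{\delta'} .$$

The second term is at most $(K_*e^\ell)^K\delta_j^{8/7}$, which is below $\delta_j/2$ when $K_*$ is large. This also gives $\delta'\le\delta_j$. Since $\eta_j^2R^j\ge c\,16^j$, the first term is below $\delta_j/2$ when $\alpha\le c/(K_*\ell)$. This closes the induction. ∎

### B.6 The effect of one Gaussian measurement

A nearly noiseless measurement removes almost all the variance in one direction. The next lemma shows that, in operator norm, it does little else.

**Lemma B.7.** *Let $k,n\le N$. Let $\mu$ have negligible $\operatorname{Def}_2(\mu)$ and satisfy $\int e^{|z|^2/4}d\mu\le e^N$. Let $H:\mathbb R^k\to\mathbb R^n$ be $1$-Lipschitz, let $s\ge1/N$, and assume*
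$$V:=\operatorname{tr}\operatorname{Cov}_\mu H+s^2\ge v^{-2},\qquad\text{where } N^{-1}\le v\le N^{-\epsilon/4}.$$
*Draw $z\sim\mu$, $a\sim\mathcal N(0,I_n)$ and $\xi\sim\mathcal N(0,1)$ independently. Let $\mu'$ be the law of $z$ given $a$ and $\langle a,H(z)\rangle+s\xi$. Put*
$$\Sigma=\operatorname{Cov}\mu,\qquad\mathsf C=\operatorname{Cov}_\mu(z,H),\qquad\mathsf c=\mathsf Ca/\sqrt V .$$
*Then, for every fixed $\epsilon'>0$, w.o.p.*
$$\|\operatorname{Cov}\mu'-\Sigma+\mathsf c\mathsf c^\top\|\le N^{\epsilon'}v .$$

*Proof.* We may assume $\epsilon'<\epsilon/8$. Center $z$ and $X=H(z)$. Put $x=X/\sqrt V$, $d=\int|x|^2d\mu$ and $s_0^2=1-d$. The observation is equivalent to $y=\langle a,x\rangle+s_0\xi$.

The exponential moment gives $\||z|\|_q\le K_q\sqrt N$. So $s_0\ge N^{-2}$, and Lemma B.3 applies for every fixed $q$. It gives $\|\Sigma\|,\|\mathsf C\|\le K$, and hence $|\mathsf C|_F^2\le\|\Sigma\|V\le KV$. In particular, every fixed moment of $|\mathsf c|$ is bounded. Applying Lemma B.3 to $|X|$ and to linear forms in $X$ gives, for an independent copy $x'$,
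$$\big\||x|^2-d\big\|_q+\|\langle x,x'\rangle\|_q\le K_qv .\tag{5}$$
So $S=\{|x|^2\le2\}$ has negligible complement. Write $[g]=\int_Sg\,d\mu$.

Fix $B>0$ and a *deterministic* $y$ with $y^2\le B\log N$. For $\theta\in\mathbb R$, define
$$\zeta=y+\mathrm i\theta,\qquad w=e^{\zeta\langle a,x\rangle-y^2d/2},\qquad\omega=e^{(\zeta^2-y^2)d/2},\qquad\tilde z=z-\zeta\mathsf c,$$
$$\Psi_0=[w],\qquad\Psi_1=[w\tilde z],\qquad\Psi_2=[w\tilde z\tilde z^\top].$$
Note that $|\omega|\le1$. Write $E\prec v$ if, for all fixed $p$ and $e>0$, the norm of $E$ is $O(N^{e}v)$ in $L^p(a)$. Steps 1–3 show that, uniformly in $y$ and in $|\theta|\le\log N$,
$$\Psi_0-\omega\prec v,\qquad\Psi_1\prec v,\qquad\Psi_2-\omega\Sigma\prec v .\tag{6}$$

*Step 1: the weight.* For $t\in(1,2]$ and a positive integer $p$,
$$\mathbb E_a\big[e^{ty\langle a,x\rangle-t^2y^2d/2}\big]^p=\int_{S^p}\exp\Big(\frac{t^2y^2}2\big(|x_1+\dots+x_p|^2-pd\big)\Big)d\mu^{\otimes p}\le2 .$$
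Indeed, the integrand is polynomially bounded on $S^p$, and by (5) it is $1+o(1)$ outside a negligible set. Therefore $[|w|^t]^{1/t}$ has $L^p(a)$ norm at most $2N^{B(t-1)/2}$. This exponent can be made arbitrarily small by taking $t$ close to $1$.

*Step 2: the fluctuations.* Let
$$Q=\tilde zX^\top-\mathsf C=(zX^\top-\mathsf C)-\zeta\mathsf cX^\top .$$
For a unit vector $u\in\mathbb C^k$, the Jacobians with respect to $a$ are
$$\nabla\Psi_0=\frac{\zeta}{\sqrt V}[wX^\top],\qquad\nabla\Psi_1=\frac{\zeta}{\sqrt V}[wQ],\qquad\nabla(\Psi_2u)=\frac{\zeta}{\sqrt V}\big[w\big((\tilde z^\top u)Q-\tilde z\,u^\top\mathsf C\big)\big].$$
For $|\Xi|_F=1$, Lemma B.3 bounds the $L^q(\mu)$ norms of $\tilde z^\top u$ and $\langle\Xi,Q\rangle$ by $K_q(1+|\zeta||\mathsf c|)$. Pair each Jacobian with such a $\Xi$ and apply Hölder's inequality. All three have Frobenius norm at most
$$\Theta=K_t\,v\,|\zeta|\,(1+|\zeta||\mathsf c|)^2\,[|w|^t]^{1/t}.$$
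The matrices $\partial_l\Psi_2$ are complex symmetric. Hence, for each of the three functions $\Psi$, both $\|\sum_l\partial_l\Psi^*\partial_l\Psi\|$ and $\|\sum_l\partial_l\Psi\,\partial_l\Psi^*\|$ are at most $\Theta^2$.

Let $a'$ be an independent copy of $a$. The Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E\|\Psi-\mathbb E\Psi\|^p\le(\pi/2)^p\,\mathbb E\Big\|\sum_la_l'\,\partial_l\Psi(a)\Big\|^p .$$
Conditionally on $a$, the bound for matrix Gaussian series (Tropp, 2012) says that the norm on the right exceeds $r$ with probability at most $2ke^{-r^2/(2\Theta^2)}$. Together with Step 1, this gives $\Psi-\mathbb E\Psi\prec v$.

*Step 3: the means.* For a polynomial $g$,
$$\mathbb E_a\big(w\,g(a)\big)=\omega_x\,\mathbb E_ag(a+\zeta x),\qquad\omega_x=\omega\,e^{\zeta^2(|x|^2-d)/2}.$$
On $S$ we have $|\omega_x|\le N^B$. So (5) gives $[|\omega_x-\omega|^2]^{1/2}\prec v$. Put $e_x=\zeta^2\mathsf Cx/\sqrt V$, which has norm at most $K|\zeta|^2v$ on $S$. Then
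$$\mathbb E\Psi_0=[\omega_x],\qquad\mathbb E\Psi_1=[\omega_x(z-e_x)],$$
$$\mathbb E\Psi_2=\big[\omega_x\big((z-e_x)(z-e_x)^\top+\zeta^2\mathsf C\mathsf C^\top/V\big)\big].$$
Test against unit vectors and use Cauchy–Schwarz and Lemma B.3. The three means are $\omega$, $0$ and $\omega\Sigma$, up to errors $\prec v$. This proves (6).

*Step 4: Fourier inversion.* Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. The likelihood, divided by $\varphi_1(y)$, is
$$\ell:=\frac{\varphi_{s_0}(y-\langle a,x\rangle)}{\varphi_1(y)}=\int w\,\mathsf k(\theta)\,d\theta,\qquad\mathsf k(\theta)=\frac{e^{s_0^2\zeta^2/2-\zeta y+y^2(1+d)/2}}{\sqrt{2\pi}} .$$
Since $s_0^2+d=1$, we have $|\mathsf k(\theta)|=\varphi_1(s_0\theta)$ and $\omega\,\mathsf k(\theta)=\varphi_1(\theta)$.

We first discard $|\theta|>\log N$. Let $g$ be a monomial in $z$ of degree at most two. Then
$$\mathbb E_a\big|[wg]\big|^2\le N^{4B}\iint|g(z)g(z')|\,e^{-\theta^2|x-x'|^2/2}\,d\mu\,d\mu .$$
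If $d\ge1/2$, then (5) gives $|x-x'|^2\ge1/2$ outside a negligible set. The bound is then negligible uniformly in $|\theta|>\log N$, while $\int|\mathsf k|\le N^2$. If $d<1/2$, the bound is polynomial in $N$, while $\int_{|\theta|>\log N}|\mathsf k|$ is negligible. In both cases, the high frequencies contribute a term that is negligible in $L^2(a)$.

For the low frequencies, write $z-y\mathsf c=\tilde z+\mathrm i\theta\mathsf c$ and integrate (6). With overwhelming probability over $a$, up to errors $N^{\epsilon'/2}v$,
$$[\ell]=1,\qquad[\ell\,(z-y\mathsf c)]=0,$$
$$[\ell\,(z-y\mathsf c)(z-y\mathsf c)^\top]=\int(\Sigma-\theta^2\mathsf c\mathsf c^\top)\varphi_1(\theta)\,d\theta=\Sigma-\mathsf c\mathsf c^\top .$$
Hence $\mu'(\cdot\mid S)$ has covariance $\Sigma-\mathsf c\mathsf c^\top+O(N^{\epsilon'/2}v)$.

*Step 5: the actual observation.* Given $a$, the density of $y$ is at most $N^2$. Integrating over $y$, the estimate fails with negligible probability on the event $y^2\le B\log N$. Given $z\in S$, the variable $y$ is a centered Gaussian of variance at most $3$. So $\mathbb P(y^2>B\log N)\le2N^{-B/6}+\mu(S^c)$. Since $B$ is arbitrary, the estimate holds w.o.p.

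Finally, $\mathbb E\int_{S^c}(1+|z|^2)\,d\mu'=\int_{S^c}(1+|z|^2)\,d\mu$ is negligible, and the mean of $\mu'(\cdot\mid S)$ has norm at most $N$ w.o.p. So removing the conditioning on $S$ changes the covariance negligibly, w.o.p. ∎

### B.7 Keeping the effective dimension at every scale

We now work under the hypotheses of Theorem A.1, and we may assume $\epsilon\le1$. Apply Lemma B.2 with $\varrho=N$. This changes $D$ negligibly, so we may assume
$$|G|\le N+1,\qquad\sigma\ge1/N,\qquad D+\sigma^2\ge mN^\epsilon/2 .$$
Choose
$$R=N^{\epsilon/8},\qquad\eta=N^{-\epsilon/4},\qquad J=\lceil128/\epsilon\rceil .$$
Let $a_1,\dots,a_m$ be the rows of $A$. With overwhelming probability, $|a_i|\le N$ for all $i$, and then $|\langle a_i,G\rangle|\le2N^2$.

**Lemma B.8.** *Assume $D\ge mN^\epsilon/4$, and let $j\le J$ and $i\le m$. Let $\mu$ be the law of $Z_j$ given $j$ hints and the first $i$ measurements. Then $\operatorname{tr}\operatorname{Cov}_\mu G_j\ge4^{-j-1}D$ w.o.p.*

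*Proof.* We first treat the hints. Put $D_j=\operatorname{tr}\operatorname{Cov}_\gamma G_j$, and condition on the first $j$ hints. We have
$$Z_j=\sqrt{1-1/R}\;U+R^{-1/2}Z_{j+1},\qquad U=U_{j+1}/\sqrt R\sim\gamma .$$
The function $f(U)=\big(\operatorname{tr}\operatorname{Cov}(G_j(Z_j)\mid U)\big)^{1/2}$ is $1$-Lipschitz, and $D_{j+1}=Rf(U)^2$.

By the Hermite expansion, $\operatorname{tr}\operatorname{Cov}\,\mathbb E[G_j(Z_j)\mid U]\le(1-1/R)D_j$. So $\mathbb Ef^2\ge D_j/R$. Gaussian concentration gives $D_{j+1}\ge D_j/4$ except with probability $Ke^{-cD_j/R}$. By induction, $D_j\ge4^{-j}D$ w.o.p.

Now include the measurements. Let $p$ be the density of $(y_1,\dots,y_i)$ given the hints and $a_1,\dots,a_i$. The density of $\mu$ with respect to $\gamma$ is at most $\sigma^{-i}/p(y_1,\dots,y_i)$. With overwhelming probability, the data lie in the cube $[-3N^3\sigma,3N^3\sigma]^i$. The part of this cube where $p<(6N^3\sigma)^{-i}e^{-N^{\epsilon/2}}$ has probability at most $e^{-N^{\epsilon/2}}$. Hence, w.o.p.,
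$$d\mu/d\gamma\le(6N^3)^me^{N^{\epsilon/2}}=e^{o(D)}.$$

Under $\gamma\otimes\gamma$, the function $|G_j(z)-G_j(z')|$ is $\sqrt2$-Lipschitz and has second moment $2D_j$. So it is below $\sqrt{D_j}$ with probability at most $e^{-cD_j}$. Under $\mu\otimes\mu$, this probability is therefore at most $1/2$. It follows that $\operatorname{tr}\operatorname{Cov}_\mu G_j\ge D_j/4$. ∎

### B.8 Few measurements: proof of Theorem A.1

Reveal the measurements one at a time. For measurement $i$, reveal $a_i$ and then the process $t\langle a_i,G(Z)\rangle+B^i_t$ on $[0,\sigma^{-2}]$, in $N^{10}$ equal steps. Each step has length at most $N^{-8}$, and w.o.p. every Brownian increment is at most $N^{-3}$. So each step changes the log-likelihood by $O(1/N)$, uniformly in $z$. Condition (a) of Proposition B.6 therefore holds w.o.p. at every scale.

Put $C_j=(1+\eta)(1+2R\eta)^{J-j}\le3/2$. We prove by downward induction on $j$ that, for the posterior $\mu^j$ at every stage,
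$$\mathbb E\operatorname{Def}_{C_j}(\mu^j)\text{ is negligible},\qquad\|\operatorname{Cov}\mu^j\|\le1+\eta\ \text{ w.o.p.}\tag{7}$$
The case $j=0$, together with Lemma B.2, proves the theorem.

*The finest scale.* With overwhelming probability, the log-likelihood is $5N^6$-Lipschitz at every stage. Since $r_J\le N^{-8}$, Lemma B.1 gives (7) for $j=J$.

*The defect.* Given (7) at $j+1$, Proposition B.6 gives its first half at $j$.

*The covariance.* Any stage consists of $i-1$ complete measurements and one more measurement with noise level at least $\sigma$. In the coordinate $Z_j$, these are Gaussian measurements of $G_j$ with noise level at least $\sigma/r_j\ge\sigma$. Let $I=\Sigma_0,\Sigma_1,\dots,\Sigma_i$ be the successive posterior covariances.

Before each of these measurements, the hypotheses of Lemma B.7 hold w.o.p., with $v^{-2}=4^{-J-2}mN^\epsilon$:

- The defect is at most the square root of its expectation, by Markov's inequality.
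- The exponential moment is at most $e^N$, because $\mathbb Ee^{|Z_j|^2/4}=2^{k/2}$.
- The bound $V\ge v^{-2}$ is immediate if $\sigma^2\ge mN^\epsilon/4$. Otherwise it follows from Lemma B.8.

Define $E_l=\Sigma_l-\Sigma_{l-1}+\mathsf c_l\mathsf c_l^\top$, so that
$$\Sigma_i\preceq I+\sum_{l\le i}E_l .$$
Lemma B.7 gives $\|E_l\|\le r:=N^{\epsilon/8}v$ w.o.p. Let $\mathbb E_{l-1}$ denote conditioning on the hints and the first $l-1$ measurements. The law of total covariance gives $\mathbb E_{l-1}\Sigma_l\preceq\Sigma_{l-1}$. Hence, w.o.p.,
$$\mathbb E_{l-1}E_l\preceq\mathsf C\mathsf C^\top/V\preceq Kv^2I .$$

Let $\tilde E_l=E_l1_{\|E_l\|\le r}$. Since $\mathbb E\|E_l\|^2$ is polynomial in $N$, Cauchy–Schwarz shows that $\mathbb E\|E_l-\tilde E_l\|$ is negligible. Therefore, w.o.p., $E_l=\tilde E_l$ for all $l$, and
$$\sum_l\mathbb E_{l-1}\tilde E_l\preceq Kmv^2I\preceq\frac\eta2I .$$

The matrix Azuma inequality (Tropp, 2012) states that a sum of at most $m$ symmetric $k\times k$ martingale differences, each of norm at most $2r$, has an eigenvalue above $t$ with probability at most $ke^{-t^2/(32mr^2)}$. Apply it to $\tilde E_l-\mathbb E_{l-1}\tilde E_l$ with $t=\eta/2$. Since $mr^2=O(N^{-3\epsilon/4})$ and $\eta^2=N^{-\epsilon/2}$, the failure probability is negligible. Thus $\|\Sigma_i\|\le1+\eta$ w.o.p., which closes the induction. ∎

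### B.9 From the inequality to the algorithms

**Proof of Theorem A.3.** The algorithm clips $G$ in the first case, and $F$ in the second, to the ball of radius $N+1$. This changes the joint law of $Z$ and the data by a negligible amount in total variation. So it suffices to analyze the clipped model, which satisfies the same hypotheses (with $\epsilon/2$ in the first case).

Jointly with $Z$, the bridge drawn by the algorithm has the law of $Y_t=tF(Z)+B_t$. Thus $\pi_i\propto e^{-V_i}$ is a posterior at noise level $t_i^{-1/2}\ge\sigma$, with $\pi_0=\gamma$ and $\pi_M=\mu_y$. As in Section B.8, there are $M,\Lambda\le N^K$ such that, w.o.p. and for all $i$:

- $\frac12\pi_i\le\pi_{i-1}\le2\pi_i$;
- $V_i$ is $\Lambda$-Lipschitz on the ball of radius $N+1$.

Take $h=c/(k\Lambda^2)$ and $s=N^{-b}/M$. Apply Theorem A.1 or A.2 with a sufficiently large exponent, and then Markov's inequality. With probability $1-O(N^{-b})$, every $i$ satisfies
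$$\operatorname{Def}_2(\pi_i)+3\pi_i(|z|>N)/h\le s/4 .\tag{8}$$

Fix such a $\pi=\pi_i$, and let $P$ be the non-lazy Metropolis kernel. From $|z|\le N$, the proposal moves by at most $K\sqrt c/\Lambda$ with probability $0.99$. The log acceptance ratio is then $O(\Lambda|z-z'|+h\Lambda^2)=O(\sqrt c)$. Comparing the Gaussian proposals, for small $c$ we get
$$\mathrm{TV}(P_z,P_{z'})\le1/2\qquad\text{whenever }|z|,|z'|\le N\text{ and }|z-z'|\le\sqrt h .$$

For a set $S$, let $\Phi=\int_SP(z,S^c)\,d\pi$. Let $S_1\subset S$ and $S_2\subset S^c$ be the points of norm at most $N$ that cross the cut with probability below $1/4$. These sets are at distance at least $\sqrt h$. By reversibility, the remainder $S_3$ has mass at most $8\Phi+\pi(|z|>N)$. Testing the defect with $\min(1,\operatorname{dist}(\cdot,S_1)/\sqrt h)$ and using (8),
$$\pi(S)\pi(S^c)\le\pi(S_1)\pi(S_2)+\pi(S_3)\le\frac{3\pi(S_3)}h+\operatorname{Def}_2(\pi)\le\frac{24\Phi}h+\frac s4 .$$
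So $\Phi\ge h\pi(S)/96$ whenever $s<\pi(S)\le1/2$. The lazy chain therefore has $s$-conductance at least $h/192$.

Lovász and Simonovits (1993) show that a lazy reversible chain with $s$-conductance $\Phi_s$, started from a law at most $2\pi$, is within $2s+2e^{-t\Phi_s^2/2}$ of $\pi$ in total variation after $t$ steps. Take $t=Kh^{-2}\log(1/s)$. Started from $\pi_{i-1}$, stage $i$ has error $O(s)$. Markov kernels contract total variation, so the $M$ errors add up to $O(N^{-b})$. ∎

**Proof of Corollary A.4.** Let $\pi_i$ now be the posterior of $w$ at stage $i$. It is the image of the latent posterior under an $L_1$-Lipschitz map. So $\Delta_i=\operatorname{Def}_{2L_1^2}(\pi_i)$ is at most the latent defect, and $\frac12\pi_i\le\pi_{i-1}\le2\pi_i$ w.o.p.

Start the diffusion with the exact score from $\pi_{i-1}$. Its density $u_t$ with respect to $\pi_i$ stays in $[1/2,2]$, and
$$\frac{d}{dt}\operatorname{Var}u_t=-2\int|\nabla u_t|^2d\pi_i\le-\frac{\operatorname{Var}u_t-4\Delta_i}{L_1^2}.$$
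Hence $\operatorname{Var}u_T\le e^{-T/L_1^2}+4\Delta_i$. The corresponding total variation errors sum to $O(N^{-b})$ in expectation.

The score of a Gaussian convolution grows at most linearly, and the clipped log-likelihood has bounded gradient. So Girsanov's theorem applies to the exact and learned drifts. The relative entropy of the exact path law with respect to the learned one is at most
$$\frac T2\int|\hat s-\nabla\log p|^2\,d\pi_i .$$
Since $\mathbb E\pi_i=p$, Pinsker's inequality adds at most $\sqrt T\,\epsilon_{\rm score}$ per stage in expectation. ∎

### B.10 Lower bounds: proof of Theorem A.5

Let $f:\{\pm1\}^\lambda\to\{\pm1\}^\lambda$ be one-way. Assuming that it preserves length loses no generality. Define
$$g(z)=\lambda^{-1/2}\,\big(\min_i|z_i|\big)\,f(\operatorname{sign}z).$$
This map is efficiently computable. It is continuous and $1$-Lipschitz on each orthant, hence $1$-Lipschitz. Take $\sigma=\lambda^{-3}$. With probability $1-o(1)$, every coordinate of $g(Z)$ has magnitude at least $\lambda^{-5/2}$.

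For class 1, take $G(z,z')=(g(z),z')$ on $\mathbb R^{2\lambda}$, and $m=4\lambda$. Then $D\ge\lambda$. With probability $1-o(1)$, the least singular value of $A$ is at least $1$. Least squares then recovers the image up to a Gaussian error with covariance at most $\sigma^2I$.

For class 2, take $F=g$, and pad the input with unused coordinates up to $k=\lceil\lambda^{3/\epsilon}\rceil$.

Write $\operatorname{sign}Z$ for the signs of the first $\lambda$ latent coordinates. In both cases, a fixed function of the data equals $f(\operatorname{sign}Z)$ with probability $1-o(1)$.

Given $f(x)$ for a uniform $x$, we can simulate the data for a latent vector with $\operatorname{sign}Z=x$, because Gaussian magnitudes are independent of the signs. Let $\hat Z$ be the output of the sampler. Its joint law with the data is within total variation $1/2$ of that of $Z$. Hence $f(\operatorname{sign}\hat Z)=f(x)$ with probability at least $1/2-o(1)$, which contradicts one-wayness.

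For the last claim, let $F(z)=(|z_1|,\dots,|z_k|)$. The posterior is a product measure, whose $i$th factor is proportional to
$$\exp\big(-(1+\sigma^{-2})z_i^2/2+\theta_i|z_i|\big),\qquad\theta_i=y_i/\sigma^2\ge\xi_i/\sigma .$$
With probability $1-o(1)$, some $\xi_i\ge\sqrt{\log k}$, and then $\theta_i\ge1/c$. This factor is symmetric, with modes of width at most $1$ at $\pm\theta_i/(1+\sigma^{-2})$. Clip the function $\frac12+z_i/\theta_i$ to $[0,1]$. Its energy is at most $c^2$, and its variance tends to $1/4$ as $c\to0$. So $\operatorname{Def}_2(\mu_y)\ge1/5$ for small $c$. ∎
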